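# On Data-Dependent Kernels for Noisy, Vector-Valued Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon (2022) showed that, for noiseless scalar labels, kernel regression (KR) with a suitable data-dependent kernel attains the Bayes risk. We extend this result to noisy labels, to $q$ outputs sharing one kernel, and to kernels built from prescribed features. With $n\ge q$ samples and noise variance $\sigma^2$, KR can match any learning rule on every target up to an added in-sample risk of $\sigma^2q(3q-1)/(4n)$. The constant is sharp, and no prior is needed. For general test measures, we find the worst-case cost exactly when $q=1$ and within a factor $8/5$ otherwise. Under Gaussian noise, KR remains exactly Bayes optimal for every design and number of outputs if and only if the prior is a centered Gaussian process with a random kernel. An optimal kernel is then an explicit posterior harmonic mean. This case includes Bayesian neural networks of any width with a Gaussian readout.

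## 1 Introduction

Many learning methods first fit a kernel to the data and then run KR with it. Multiple kernel learning does so by design (Gönen and Alpaydın, 2011), and neural networks can do so implicitly (Atanasov et al., 2022). How much is lost by insisting on a predictor of this form? If the kernel is fixed in advance, the best one can get is the optimal linear predictor (Jacot et al., 2020). If it may depend on the labels, Simon (2022, Proposition 2) showed that nothing is lost: KR with the posterior second moment of the target returns the posterior mean.

That argument needs the labels to equal the target values. Simon accommodates noise by absorbing it into the target, so the predictor copies each noisy label at its training input and may jump to a denoised value nearby. This device fails when training inputs can recur at test time, or when the kernel must be built from finitely many features. The argument also treats a single output, whereas a network shares one feature kernel among all its outputs.

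We remove these restrictions. Theorem 1 identifies the best data-dependent kernels for every prior and gives their worst-case distance from the Bayes risk, which vanishes at zero noise. It also replaces the Bayes predictor by an arbitrary learning rule. Theorem 2 characterizes the priors for which exact optimality survives noise.

Two other lines of work are close to ours. For one output, Chamberlain and Leamer (1976) and Leamer (1982) showed that generalized ridge estimates range over an ellipsoid. We use a matrix version of that set and compute the statistical cost of being confined to it. For Bayesian networks, the mean predictor is known to be an average of KR predictors (Pleiss and Cunningham, 2021; Zavatone-Veth and Pehlevan, 2021), and to reduce to a single adaptive KR predictor in wide limits or approximations (Seroussi et al., 2023; Lauditi et al., 2025). Theorem 2 gives a single kernel at every width, together with a converse. The recent characterization of Lee et al. (2026) concerns a representer property with a fixed kernel, and singles out Gaussian processes (GPs) themselves.

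Section 2 fixes the setting. Section 3 presents and discusses the results, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

Fix inputs $X=(x_1,\dots,x_n)$, with repeats allowed, and a test measure $\mu_x$. Random inputs are handled by conditioning on them. Let $V$ be a linear space of real, square-integrable functions, defined at every input. The target is $f\in V^q$, and its values are row vectors. We observe
$$Y=F+Z\in\mathbb R^{n\times q},\qquad F=f(X).$$
The noise $Z$ is independent of $f$ and has the same law as $-Z$. Its entries are uncorrelated with variance $\sigma^2$, and it has a density if $\sigma>0$. We write $|\cdot|$ for the Frobenius norm and $\|g\|^2=\int|g(x)|^2d\mu_x$. The notation $B\succeq0$ means that $B$ is symmetric and positive semidefinite.

A kernel $K$ is *admissible* if it is positive semidefinite and $K(\cdot,x')\in V$ for all $x'$. KR with ridge $\lambda\ge0$ predicts
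$$\hat f(x)=K_{xX}(K_{XX}+\lambda I)^+Y,$$
where $+$ denotes the pseudoinverse. Both $K$ and $\lambda$ may depend on $Y$.

A *learning rule* is a measurable map $Y\mapsto h\in V^q$. Its risk at a fixed target is $\mathcal E(h,f)=\mathbb E_Z\|h-f\|^2$. Priors $\mu_f$ are assumed to have finite second moments, pointwise and in $\|\cdot\|$, and a posterior mean $m=\mathbb E[f\mid Y]$ in $V^q$. The last condition is automatic if $V$ is finite-dimensional or contains all square-integrable functions. Our object of study is
$$\operatorname{gap}(\mu_f)=\inf_{K,\lambda}\mathbb E\|\hat f-f\|^2-\mathbb E\|m-f\|^2,\tag{1}$$
where the infimum is over all data-dependent admissible kernels and ridges.

The design enters through a few numbers. Let $\mathcal R=\{v(X):v\in V\}\subseteq\mathbb R^n$ have dimension $r\ge1$ and orthogonal projector $\Pi$, and put $Y_0=\Pi Y$. Let $\mathcal N$ be the closure in $L^2(\mu_x)$ of $\{v\in V:v(X)=0\}$, with orthogonal projector $Q$. For $v\in V$, the element $(I-Q)v$ is a linear function of $v(X)$. Hence there is an operator $G\succeq0$ on $\mathcal R$ such that
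$$\|g\|^2=\|Qg\|^2+|g(X)|_G^2\quad(g\in V^q),\qquad |M|_G^2=\operatorname{tr}(M^\top GM).\tag{2}$$
Let $\kappa_1\ge\dots\ge\kappa_r\ge0$ be the eigenvalues of $G$. Three cases are typical.

- **In-sample risk.** If $\mu_x$ is the empirical measure of $X$, then $\mathcal N=\{0\}$ and every $\kappa_i=1/n$.
- **Finitely many features.** If $V$ is spanned by $p$ orthonormal features with design matrix $\Phi$, the $\kappa_i$ are the reciprocals of the nonzero eigenvalues of $\Phi\Phi^\top$.
- **Unrestricted kernels.** If $V$ contains all square-integrable functions, the $\kappa_i$ are the numbers $\mu_x(\{x\})/n_x$, where $x$ runs over the distinct training inputs and $n_x$ is its multiplicity. Simon's treatment of noise is the case in which they all vanish.

In Theorem 1 we assume

> **(R)** either $\mathcal N=\{0\}$, or $Y_0$ has rank $q$ almost surely.

For $\sigma>0$, this holds whenever $q\le r$, and we will see that the gap is unbounded when it fails. For $\sigma=0$ and $q=1$, the rank condition reads $Y\ne0$, which Simon's proof also uses.

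## 3 Projected and Harmonic Kernels

We ask two questions. How close can a data-dependent kernel come to the Bayes risk for an arbitrary prior? For which priors can it reach that risk?

### 3.1 The Optimal Kernel for Noisy Labels

A first attempt is to keep the posterior kernel $K^{\rm post}(x,x')=\mathbb E[f(x)f(x')^\top\mid Y]$ and add a ridge. This can fail by a constant.

**Proposition 1 (Failure of the posterior kernel).** *Under in-sample risk and standard Gaussian noise, there are Gaussian priors with $q=2$ for which the excess risk of KR with $K^{\rm post}$ stays bounded away from zero as $n\to\infty$, for every data-dependent ridge. The same happens with $q=1$ for every deterministic ridge $\lambda=o(n)$.*

The proof is in Appendix A. To do better, we describe everything that KR can output. Define
$$B(M)=M^\top(Y-M),\qquad \mathcal C(Y)=\{M\in\mathcal R^q:B(M)\succeq0\}.$$
For $M=Y_0/2+W\in\mathcal R^q$, we have
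$$B(M)=\tfrac14Y_0^\top Y_0-W^\top W+\tfrac12(W^\top Y_0-Y_0^\top W).\tag{3}$$
Thus $M\in\mathcal C(Y)$ exactly when $W^\top Y_0$ is symmetric and $|Wv|\le|Y_0v|/2$ for all $v\in\mathbb R^q$. In particular, $\mathcal C(Y)$ is compact and convex, and it contains $Y_0$.

**Lemma 1 (Attainable predictors).**

*(a) If $S$ is symmetric with spectrum in $[0,1]$ and range in $\mathcal R$, then $SY\in\mathcal C(Y)$. In particular, every KR predictor has $\hat f(X)\in\mathcal C(Y)$.*

*(b) Suppose that $\mathcal N=\{0\}$ or that $Y_0$ has rank $q$. Let $g\in V^q$ have $g(X)\in\mathcal C(Y)$, and let $J:\mathcal R\to V$ be linear with $(Ju)(X)=u$. For $0<\eta<1$ and $\lambda>0$, put*
$$g_\eta=(1-\eta)g+\tfrac\eta2JY_0,\qquad K(x,x')=\lambda\,g_\eta(x)\,B(g_\eta(X))^+\,g_\eta(x')^\top.\tag{4}$$
*Then $K$ is admissible and has rank at most $q$, and KR with $(K,\lambda)$ equals $g_\eta$ in $L^2(\mu_x)$.*

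The proof is in Appendix A. Its linear algebra has classical antecedents. For $q=1$, $\mathcal C(Y)$ is the Chamberlain–Leamer ellipsoid. The conditions after (3) are those of Kreĭn (1947) for extension to a symmetric contraction, and (4) has the form of a block secant update (Schnabel, 1983).

We can now turn any learning rule $h$ into a kernel. Let $M^*$ be the point of $\mathcal C(Y)$ nearest to $h(X)$ in $|\cdot|_G$, breaking ties by least Frobenius norm. Apply (4) to
$$g=h+J(M^*-h(X)).$$
We call the result a *projected kernel* of $h$.

To state its guarantee, put
$$k=\min(q,r),\qquad d=kq-\frac{k(k+1)}4,\qquad\bar\kappa=\frac1k\sum_{i=1}^k\kappa_i,$$
$$\Gamma=\sup_{F\in\mathcal R^q}\mathbb E\operatorname{dist}_G\big(F,\mathcal C(F+Z)\big)^2.$$

**Theorem 1 (Optimal kernel under noise).** *Assume (R).*

*(a) For every learning rule $h$ and every $\varepsilon>0$, there is a projected kernel of $h$ whose predictor satisfies, simultaneously for all targets $f$,*
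$$\mathcal E(\hat f,f)^{1/2}\le\big(\mathcal E(h,f)+\Gamma\big)^{1/2}+\varepsilon.$$

*(b) For every prior, projected kernels of the posterior mean approach the infimum in (1), and*
$$\operatorname{gap}(\mu_f)=\mathbb E\operatorname{dist}_G\big(m(X),\mathcal C(Y)\big)^2.$$
*Moreover, $\sup_{\mu_f}\operatorname{gap}(\mu_f)=\Gamma$.*

*(c) The worst-case gap satisfies*
$$\sigma^2d\,\bar\kappa\ \le\ \Gamma\ \le\ \sigma^2\min\{d\,\kappa_1,\ kq\,\bar\kappa\}.$$

*In particular, $\Gamma=\sigma^2\kappa_1/2$ for one output and any test measure. For in-sample risk and any $q$, we have $\Gamma=\sigma^2d/n$. When $q\le r$, this reads*
$$\sup_{\mu_f}\operatorname{gap}(\mu_f)=\frac{q(3q-1)}{4}\cdot\frac{\sigma^2}{n}.$$

For $q\ge2$, the two bounds in (c) differ by a factor of at most $kq/d\le4q/(3q-1)\le8/5$.

**Proof of Theorem 1.** *Part (a).* There are linear interpolation maps $J_j$ with $QJ_j\to0$. To obtain them, interpolate a basis of $\mathcal R$, and subtract from each interpolant $v$ a function that vanishes on $X$ and approximates $Qv$.

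As $j\to\infty$, the functions $h+J_j(M^*-h(X))$ converge in $L^2(\mu_x)$ to a limit $h^*$. By (2),
$$\|h^*-f\|^2=\|Q(h-f)\|^2+|M^*-F|_G^2\qquad\text{for all }f\in V^q.\tag{5}$$
Take the first $j$ for which $\|g-h^*\|\le\varepsilon/2$, and then the first $\eta\in\{1/2,1/3,\dots\}$ for which $\|g_\eta-g\|\le\varepsilon/2$. These choices depend measurably on $Y$ and do not involve $f$. Lemma 1 gives $\|\hat f-h^*\|\le\varepsilon$ almost surely.

Let $F^*$ be a point of $\mathcal C(Y)$ nearest to $F$ in $|\cdot|_G$, and put $D=h(X)-M^*$. Convexity gives $\langle D,M^*-F^*\rangle_G\ge0$. Therefore
$$
\begin{aligned}
|h(X)-F|_G^2-|M^*-F|_G^2&=|D|_G^2+2\langle D,M^*-F\rangle_G\\
&\ge|D|_G^2+2\langle D,F^*-F\rangle_G\ \ge\ -|F^*-F|_G^2.
\end{aligned}
$$
Together with (2) and (5), this yields
$$\|h^*-f\|^2\le\|h-f\|^2+\operatorname{dist}_G(F,\mathcal C(Y))^2.\tag{6}$$
Taking expectations and using Minkowski's inequality proves (a).

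*Part (b).* The excess of any KR rule over the Bayes risk is $\mathbb E\|\hat f-m\|^2$. By (2) and Lemma 1(a), this is at least $\mathbb E\operatorname{dist}_G(m(X),\mathcal C(Y))^2$. For $h=m$, equation (5) with $m$ in place of $f$ gives $\|h^*-m\|=\operatorname{dist}_G(m(X),\mathcal C(Y))$. Letting $\varepsilon\to0$ proves the formula for the gap.

Averaging (6) over the prior gives $\operatorname{gap}(\mu_f)\le\Gamma$. The supremum over point-mass priors is already $\Gamma$.

*Part (c), upper bounds.* Fix $F$ of rank $\ell\le k$, with column space $\mathcal U$, and let $P$ be the orthogonal projector onto $\mathcal U$. By Lemma 1(a), $PY=F+PZ$ lies in $\mathcal C(Y)$. Since
$$\mathbb E|PZ|_G^2=\sigma^2q\operatorname{tr}(GP)\le\sigma^2qk\bar\kappa,$$
one of the upper bounds follows.

For the other, let $\mathcal S$ be the space of symmetric $n\times n$ matrices with range in $\mathcal U$, and define
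$$\mathcal L=\{CF:C\in\mathcal S\},\qquad\mathcal L_+=\{CF:C\in\mathcal S,\ C\succeq0\}.$$
The map $C\mapsto CF$ is injective on $\mathcal S$. Hence $\dim\mathcal L=\ell(\ell+1)/2$, and $\mathcal L_+$ is a closed convex cone.

For $C\succeq0$ in $\mathcal S$, Lemma 1(a) applies to $S=(I+C)^{-1}P$, and
$$SY-F=(I+C)^{-1}(PZ-CF).$$
The factor $(I+C)^{-1}$ is a contraction. Let $z$ be the projection of $Z$ onto $\mathcal L$, and let $\pi_+$ denote projection onto $\mathcal L_+$. Minimizing over $C$ gives, in Frobenius distance,
$$\operatorname{dist}(F,\mathcal C(Y))^2\le\operatorname{dist}(PZ,\mathcal L_+)^2=|PZ|^2-|\pi_+z|^2.\tag{7}$$

Next, $\mathcal L_+$ contains its dual cone within $\mathcal L$. Indeed, suppose that $C'F$ is in the dual cone, with $C'\in\mathcal S$. Let $v\in\mathcal U$ be an eigenvector of $C'$ with eigenvalue $c$. Then
$$0\le\langle C'F,vv^\top F\rangle=c\,|F^\top v|^2.$$
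Since $F^\top v\ne0$, we get $c\ge0$. Thus $C'\succeq0$.

By Moreau's decomposition, $\pi_+z-z$ lies in the dual cone, and therefore in $\mathcal L_+$. It follows that $\operatorname{dist}(-z,\mathcal L_+)\le|\pi_+z|$, or equivalently
$$|\pi_+z|^2+|\pi_+(-z)|^2\ge|z|^2.$$
The symmetry of the noise now gives $\mathbb E|\pi_+z|^2\ge\frac12\sigma^2\dim\mathcal L$. By (7),
$$\mathbb E\operatorname{dist}(F,\mathcal C(Y))^2\le\sigma^2\Big(\ell q-\frac{\ell(\ell+1)}4\Big)\le\sigma^2d,$$
because the middle expression increases with $\ell$ for $\ell\le q$. Finally, $|\cdot|_G^2\le\kappa_1|\cdot|^2$.

The lower bound in (c) is proved in Appendix A. ∎

**Remark.** The halving step adapts the computation of the statistical dimension of a self-dual cone (Amelunxen et al., 2014). Bounding a denoising risk by a distance to a cone is in the spirit of Oymak and Hassibi (2016). Here the constraint set itself moves with the noise, and (7) is what handles this.

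**Remark.** Suppose that $V$ consists of the linear functions on $\mathbb R^p$ and that training and test inputs are standard Gaussian. Fix $q$ and let $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. The $q$ smallest nonzero eigenvalues of $\Phi\Phi^\top/n$ tend almost surely to $(1-\sqrt\gamma)^2$, by Silverstein (1985) and the Marchenko–Pastur law. The bounds in (c) then agree asymptotically:
$$\Gamma\sim\frac{q(3q-1)}4\cdot\frac{\sigma^2}{(\sqrt n-\sqrt p)^2}.$$

**Remark.** If $\sigma>0$ and (R) fails, then $\sup_{\mu_f}\operatorname{gap}(\mu_f)=\infty$, as shown in Appendix A. Theorem 1 therefore covers every noisy case with a finite worst-case gap.

### 3.2 The Harmonic Kernel and Exact Optimality

In this subsection the noise entries are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and kernels are unrestricted. Bayes' formula defines the posterior for every $Y$.

Call a prior *lossless* if its in-sample gap is zero for every finite design. The matrix $m(X)$ is continuous in $Y$, and $Y$ has a positive density. By Theorem 1(b), losslessness is therefore equivalent to
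$$B(m(X))\succeq0\qquad\text{for all }X\text{ and }Y.\tag{8}$$
The gap then vanishes for every $V$ and $\mu_x$ to which Theorem 1 applies.

A *random kernel* is a family of integrable random variables $\Theta(x,x')$ whose finite Gram matrices are almost surely positive semidefinite. Suppose that, given $\Theta$, the outputs are independent centered GPs with covariance $\Theta$. Write $\mathbb E_Y$ for posterior expectation, and set
$$A=\Theta_{XX}+\sigma^2I,\qquad H=\mathbb E_Y[A^{-1}],\qquad b(x)=\mathbb E_Y[\Theta_{xX}A^{-1}].$$
Define the *harmonic kernel*
$$K^{\rm harm}(x,x')=\mathbb E_Y\big[\Theta(x,x')-\Theta_{xX}A^{-1}\Theta_{Xx'}\big]+b(x)H^{-1}b(x')^\top.\tag{9}$$

**Theorem 2 (Exact optimality).** *Let $f_1,f_2,\dots$ be random functions with $\mathbb Ef_t(x)^2<\infty$ for all $t$ and $x$. The following are equivalent.*

1. *For every $q$, the law of $(f_1,\dots,f_q)$ is lossless.*
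2. *For every $q$, $X$ and $Y$, some kernel makes KR with ridge $\sigma^2$ equal to the posterior mean at every input.*
3. *There is a random kernel $\Theta$, given which the $f_t$ are independent centered GPs with covariance $\Theta$.*

*In this case $K^{\rm harm}$ has property 2, and*
$$K^{\rm harm}_{XX}+\sigma^2I=\Big(\mathbb E_Y\big[(\Theta_{XX}+\sigma^2I)^{-1}\big]\Big)^{-1}.\tag{10}$$
*If $Y$ has rank $n$, every kernel with property 2 satisfies $K_{xX}=K^{\rm harm}_{xX}$ for all $x$.*

**Proof of Theorem 2.** Clearly 2 implies 1. Appendix B proves that 1 implies 3.

Assume 3. The likelihood of $Y$ given $\Theta$ is bounded and positive. Also $0\prec A^{-1}\preceq\sigma^{-2}I$ and $0\le\Theta_{xX}A^{-1}\Theta_{Xx}\le\Theta(x,x)$. Hence the expectations in (9) are finite, and $H\succ0$. The first term of (9) is an average of GP posterior covariances, and the second is a Gram kernel. So $K^{\rm harm}$ is positive semidefinite.

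Gaussian conditioning gives $m(x)=b(x)Y$. The identity $A^{-1}\Theta_{XX}=I-\sigma^2A^{-1}$ gives $b(X)=I-\sigma^2H$, and also
$$K^{\rm harm}_{xX}=\sigma^2b(x)+b(x)H^{-1}(I-\sigma^2H)=b(x)H^{-1}.\tag{11}$$
Evaluating (11) on $X$ proves (10). KR therefore returns $b(x)H^{-1}HY=m(x)$.

Suppose now that $Y$ has rank $n$ and that $K$ also returns $m$. Cancelling $Y$ gives $K_{xX}(K_{XX}+\sigma^2I)^{-1}=b(x)$. On $X$, this says that $(K_{XX}+\sigma^2I)^{-1}=H$. Hence $K_{xX}=b(x)H^{-1}$. ∎

**Remark.** The formula $m(X)=(I-\sigma^2H)Y$ is standard for hierarchical normal models (e.g. Berger et al., 2005). Equation (9) realizes it, together with all test predictions, through one positive semidefinite kernel.

For a fixed number of outputs, more priors are lossless.

**Proposition 2 (A fixed number of outputs).**

*(a) Under a lossless prior, $f(X)O$ has the same law as $f(X)$ for every $X$ and every $O\in SO(q)$. If $q\ge2$ and the outputs are independent, the prior is lossless if and only if they are centered GPs with a common covariance.*

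*(b) Every mixture of priors whose finite-dimensional laws are log-concave and invariant under right multiplication by $O(q)$ is lossless.*

*(c) Let $q=1$ and $f(x)=w^\top x$ on $\mathbb R^p$, with independent weights $w_j$. The prior is lossless if and only if every $w_j$ is symmetric and unimodal about zero.*

The proof is in Appendix B. Part (c) covers centered Laplace, uniform and Gaussian spike-and-slab weights, for every design. Its one-dimensional antecedents are the shrinkage results of Andrews et al. (1972) and Chambers and Healy (2012).

### 3.3 Discussion

**Alignment and rank.** Simon points to label alignment and low rank as possible signatures of good learned kernels. At ridge $\lambda>0$, a kernel has fitted values $M$ exactly when
$$K_{XX}(Y-M)=\lambda M.$$
On the training set, optimality thus requires the kernel to map the optimal residuals to the optimal fit. Rank $q$ suffices to come arbitrarily close, by Theorem 1. Neither signature is necessary, however. For a centered GP prior, $K^{\rm harm}$ is the prior covariance, which ignores the labels and may have full rank.

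**The cost of sharing a kernel.** Let $q\le r$. With a separate kernel for each output, the worst-case in-sample gap is $q/2$ in units of $\sigma^2/n$. With a shared kernel it is
$$\frac{q(q-1)}2+\frac{q(q+1)}4.$$
As the lower-bound proof shows, the first term pays for the symmetry of $B(M)$ and the second for its positivity.

**Bayesian networks.** Consider a network whose readout weights are i.i.d. centered Gaussians, independent of the hidden layers, and whose outputs have finite second moments. It satisfies condition 3 of Theorem 2, with $\Theta$ its last-layer feature kernel. Its mean predictor is therefore exactly KR at every width and depth. Expanding the right side below and using (11) gives
$$\mathbb E_Y[\Theta(x,x')]-K^{\rm harm}(x,x')=\mathbb E_Y\big[(\Theta-K^{\rm harm})_{xX}\,A^{-1}\,(\Theta-K^{\rm harm})_{Xx'}\big].$$
The posterior average of the feature kernel thus exceeds the harmonic kernel by a positive semidefinite fluctuation term. This term vanishes when $\Theta$ is deterministic under the posterior, consistent with the infinite-width predictor of Lauditi et al. (2025).

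## 4 Conclusions

With noisy labels, KR with a learned kernel need not be Bayes optimal, but its shortfall can be computed. In sample, the worst case is $q(3q-1)/4$ noise degrees of freedom for $q\le r$, and the same allowance lets KR match any learning rule. Under Gaussian noise, the shortfall vanishes for all designs and all $q$ precisely for centered GPs with a random kernel.

These results concern what KR can achieve, and they do not make a posterior easier to compute. One constant also remains undetermined: when $\kappa_1>\kappa_k$, we know $\Gamma$ only within the bounds of Theorem 1(c).

## A Projected Kernel Proofs

**Proof of Proposition 1.** Take $n$ distinct inputs and unrestricted $V$. Let the entries of $F$ be independent centered Gaussians, with variance $1$ in the first column and $3$ in the second. With $D=\operatorname{diag}(1/2,3/4)$, we have
$$m(X)=YD,\qquad K^{\rm post}_{XX}=YD^2Y^\top+\tfrac54I.$$
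Put $T_n=(D^2Y^\top Y+\frac54I)/n$ and $s=\lambda/n$. Since $K^{\rm post}_{XX}Y=nYT_n$, the fitted values are $YT_n(T_n+sI)^{-1}$.

Almost surely, $Y^\top Y/n\to\operatorname{diag}(2,4)$ and $T_n\to T=\operatorname{diag}(1/2,9/4)$. The difference
$$T_n(T_n+sI)^{-1}-T(T+sI)^{-1}=s(T_n+sI)^{-1}(T_n-T)(T+sI)^{-1}$$
tends to zero uniformly in $s\ge0$. Hence, uniformly in $s$,
$$\|\hat f-m\|^2\to2\Big(\frac1{1+2s}-\frac12\Big)^2+4\Big(\frac9{9+4s}-\frac34\Big)^2.$$
The first term vanishes only at $s=1/2$ and the second only at $s=3/4$. Neither tends to zero at infinity, so their sum has a positive infimum. Fatou's lemma proves the claim for $q=2$.

For $q=1$, keep only the first column. The same calculation with $s\to0$ gives $\|\hat f-m\|^2\to1/2$. ∎

**Proof of Lemma 1.** For (a), we have $SY\in\mathcal R^q$ and $B(SY)=Y^\top(S-S^2)Y\succeq0$. For KR, take $S=K_{XX}(K_{XX}+\lambda I)^+$, whose range lies in $\mathcal R$ by admissibility.

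For (b), write $g(X)=Y_0/2+W$. Then $M=g_\eta(X)=Y_0/2+(1-\eta)W$. By (3), the matrix $B=B(M)$ is symmetric and satisfies
$$\tfrac\eta4Y_0^\top Y_0\preceq B\preceq\tfrac14Y_0^\top Y_0.$$
So $K$ is admissible with rank at most $q$, and $\ker B=\ker Y_0\subseteq\ker M$.

Put $\alpha=(Y-M)/\lambda$. Then $K_{xX}\alpha=g_\eta(x)B^+B$, and in particular $K_{XX}\alpha=M$. Thus $(K_{XX}+\lambda I)\alpha=Y$, and the predictor is $g_\eta B^+B$. If $Y_0$ has rank $q$, this is $g_\eta$. If $\mathcal N=\{0\}$, it agrees with $g_\eta$ on $X$, and hence in $L^2(\mu_x)$ by (2). ∎

**Proof of the lower bound in Theorem 1(c).** Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $G$ for $\kappa_1,\dots,\kappa_k$. Let $U$ have columns $\sqrt{\kappa_i}\,u_i$, so that $|U^\top M|\le|M|_G$ on $\mathcal R^q$. Take
$$F_t=t\,[\,U\ \ 0\,]\in\mathbb R^{n\times q},\qquad t\to\infty.$$
Fix $Z$, and let $F_t+\Delta_t$ be a point of $\mathcal C(F_t+Z)$ nearest to $F_t$ in $|\cdot|_G$. Since $F_t+\Pi Z$ belongs to this set,
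$$|U^\top\Delta_t|\le|\Delta_t|_G\le|\Pi Z|_G.\tag{12}$$
Membership in the set also means that
$$(F_t+\Delta_t)^\top(Z-\Delta_t)\succeq0.\tag{13}$$
Taking the trace and using (12) gives $|\Delta_t|^2\le O(t)+|\Delta_t||Z|$. Hence $|\Delta_t|=O(\sqrt t)$. Now add $\Delta_t^\top\Delta_t$ to (13) and divide by $t$:
$$\begin{bmatrix}U^\top(Z-\Delta_t)\\0\end{bmatrix}+\frac{\Delta_t^\top Z}{t}\succeq0.$$
The second term tends to zero. A symmetric matrix whose last $q-k$ rows vanish also has vanishing last $q-k$ columns. Every limit point of the bounded family $U^\top(Z-\Delta_t)$ therefore lies in
$$\mathcal L_0=\{[\,C\ \ 0\,]:C\in\mathbb R^{k\times k},\ C\succeq0\}.$$
By (12), $\liminf_t|\Delta_t|_G\ge\operatorname{dist}(U^\top Z,\mathcal L_0)$.

Write $U^\top Z=[\,W_s+W_a\ \ W'\,]$, where $W_s$ and $W_a$ are the symmetric and antisymmetric parts of the leading $k\times k$ block. Then
$$\operatorname{dist}(U^\top Z,\mathcal L_0)^2=|W'|^2+|W_a|^2+|(W_s)_-|^2,$$
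where $(W_s)_-$ is the negative part of $W_s$. The entries of $U^\top Z$ are uncorrelated, with variance $\sigma^2\kappa_i$ in row $i$. Putting $\tau=\sigma^2k\bar\kappa$, we obtain
$$\mathbb E|W'|^2=\tau(q-k),\qquad\mathbb E|W_a|^2=\tau\,\frac{k-1}2,\qquad\mathbb E|W_s|^2=\tau\,\frac{k+1}2.$$
The symmetry of the noise gives $\mathbb E|(W_s)_-|^2=\frac12\mathbb E|W_s|^2$. By Fatou's lemma,
$$\Gamma\ge\tau\Big(q-k+\frac{k-1}2+\frac{k+1}4\Big)=\sigma^2d\,\bar\kappa.\qquad∎$$

**Necessity of (R).** Suppose that $\sigma>0$ and (R) fails. Then $q>r$, and some $v\in V$ has $v(X)=0$ and $\|v\|=1$.

For an admissible kernel, $K_{Xx}\in\mathcal R$, and $(K_{XX}+\lambda I)^+$ preserves $\mathcal R$. So every value $\hat f(x)$ lies in the row space of $Y_0$. Under the point-mass prior at $f=t\,v\,e_j^\top$, we have $Y=Z$, and every KR predictor satisfies
$$\|\hat f-f\|^2\ge t^2\,|e_j^\top(I-Y_0^+Y_0)|^2.$$
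The right sides sum over $j=1,\dots,q$ to at least $t^2(q-r)$. For some $j$, the gap is therefore at least $t^2(q-r)/q$, which is unbounded in $t$. ∎

## B Harmonic Kernel Proofs

Fix a design. Let $\rho$ be the smooth, positive density of $Y$, and write $M(Y)=m(X)$. Differentiating the Gaussian convolution gives Tweedie's identities
$$M(Y)=Y+\sigma^2\nabla\log\rho(Y),\qquad\nabla M(Y)=\sigma^{-2}\operatorname{Cov}(F\mid Y),\tag{14}$$
where the second identity treats matrices as vectors in $\mathbb R^{nq}$.

**Proof of Proposition 2.** *Part (a).* By (14), $B(M(Y))$ is symmetric exactly when $\nabla\rho(Y)^\top Y$ is. This is equivalent to
$$\langle\nabla\rho(Y),Y\Omega\rangle=0\quad\text{for every antisymmetric }\Omega.$$
The left side is the derivative of $\rho(Ye^{s\Omega})$ at $s=0$. Hence $B(M(Y))$ is symmetric for all $Y$ if and only if $\rho$ is invariant under right multiplication by $SO(q)$.

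For a lossless prior, (8) thus makes the law of $Y$ invariant. The characteristic function of $Z$ is invariant and never vanishes, so the law of $F$ is invariant too.

Now suppose that the columns $F_1,\dots,F_q$ are independent and $q\ge2$. For every $\xi\in\mathbb R^n$, the row vector $\xi^\top F$ is rotation invariant and has independent coordinates. By Maxwell's theorem, such coordinates are centered Gaussians with a common, possibly zero, variance. The outputs are therefore centered GPs with a common covariance. Conversely, for such outputs, KR with that covariance and ridge $\sigma^2$ is the posterior mean.

*Part (b).* First consider a single log-concave, invariant component. The argument in (a) shows that $B(M(Y))$ is symmetric. Convolution preserves log-concavity (Prékopa, 1973), so $\rho$ is log-concave, and (14) gives $0\preceq\nabla M\preceq I$.

For a unit vector $v\in\mathbb R^q$, put $O=I-2vv^\top$ and $a=Y-YO=2Yvv^\top$. Let $T$ be the average of $\nabla M$ along the segment from $YO$ to $Y$, so that $0\preceq T\preceq I$. Invariance gives $M(YO)=M(Y)O$, and hence
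$$Ta=M(Y)-M(YO)=2M(Y)vv^\top.$$
Therefore
$$4\,v^\top B(M(Y))\,v=\langle Ta,a-Ta\rangle\ge0,$$
which proves (8).

For a mixture, $M(Y)$ is a weighted average of the posterior means of the components. It lies in $\mathcal C(Y)$ because that set is closed and convex.

*Part (c).* By Khintchine's theorem, a symmetric unimodal law is a mixture of uniform laws on intervals $[-a,a]$ with $a\ge0$. If every $w_j$ has such a law, then $w$ is a mixture of uniform laws on centered boxes. Their linear images are symmetric and log-concave, so (b) applies.

Conversely, suppose that the prior is lossless, and take the one-point design $x_1=(\sigma/s)e_j$ with $s>0$. After rescaling, we observe $y=w_j+s\zeta$ with $\zeta$ standard normal. Condition (8) says that $\mathbb E[w_j\mid y]$ lies between $0$ and $y$.

By (14), the density $\rho_s$ of $y$ then satisfies $y\rho_s'(y)\le0$. Its distribution function is convex on the negative half-line and concave on the positive one. These properties pass to the weak limit as $s\to0$, so $w_j$ is unimodal about zero.

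At $y=0$, the same condition gives
$$\mathbb E\big[w_je^{-w_j^2/(2s^2)}\big]=0\qquad\text{for all }s>0.$$
Weight the law of $w_j$ by $|w_j|$, restrict it to each open half-line, and push both restrictions forward under $w\mapsto w^2$. The two resulting finite measures have the same Laplace transform, so they are equal. Hence $w_j$ is symmetric. ∎

**Proof that 1 implies 3 in Theorem 2.** For a finite design $X$, let $F^{(q)}$ be the matrix with columns $f_1(X),\dots,f_q(X)$. By Proposition 2(a), its law is $SO(q)$-invariant for every $q$. Applying this to $\operatorname{diag}(O,\det O)\in SO(q+1)$ gives invariance under all $O\in O(q)$. What remains is the classical representation of rotatable sequences (Dawid, 1978), whose proof we include.

The columns are exchangeable. By the law of large numbers for integrable exchangeable sequences,
$$\Theta^{(q)}(x,x')=\frac1q\sum_{t=1}^qf_t(x)f_t(x')$$
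converges almost surely and in $L^1$ for each pair $x,x'$. The limits form a random kernel $\Theta$.

Fix $j$. For $q\ge j$, let $\Xi$ be an independent $q\times j$ standard Gaussian matrix. The matrix $\Xi(\Xi^\top\Xi)^{-1/2}$ has the law of the first $j$ columns of a uniformly random orthogonal matrix. Right rotations preserve both the law of $F^{(q)}$ and the value of $\Theta^{(q)}_{XX}$, so
$$\big(\Theta^{(q)}_{XX},\,F^{(j)}\big)\ \overset d=\ \Big(\Theta^{(q)}_{XX},\ \frac{F^{(q)}\Xi}{\sqrt q}\Big(\frac{\Xi^\top\Xi}q\Big)^{-1/2}\Big).$$
Given $F^{(q)}$, the columns of $F^{(q)}\Xi/\sqrt q$ are independent $N(0,\Theta^{(q)}_{XX})$ vectors. These matrices form a tight sequence, and $\Xi^\top\Xi/q\to I$ in probability. Letting $q\to\infty$ gives, for every bounded continuous $\psi$ and every $\xi\in\mathbb R^{n\times j}$,
$$\mathbb E\Big[\psi(\Theta_{XX})\,e^{i\langle\xi,F^{(j)}\rangle}\Big]=\mathbb E\Big[\psi(\Theta_{XX})\,e^{-\frac12\operatorname{tr}(\xi^\top\Theta_{XX}\xi)}\Big].$$
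So, given $\Theta_{XX}$, the vectors $f_t(X)$ are independent with law $N(0,\Theta_{XX})$.

Applying the same conclusion to any finite $X'\supseteq X$ shows that this conditional law is unchanged by conditioning on $\Theta_{X'X'}$. By a monotone class argument, it is unchanged by conditioning on all of $\Theta$. This is condition 3. ∎
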